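# A Short Proof of Greedy Recovery for Non-negative and Combined Sparse Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined orthogonal matching pursuit (COMB-OMP) seeks a sparse solution of a linear system in which some coefficients must be non-negative. The main theorem of Ramamurthy, Thiagarajan and Spanias states that it finds the unique sparsest solution whenever that solution has fewer than $0.5(1+1/\mu_m)$ non-zero entries, where $\mu_m$ is the coherence of the dictionary. We prove this using only the triangle inequality and the expansion of one square. The largest entry of the coefficient error cannot belong to an atom that has already been selected, since correcting that entry would improve the fit. It is therefore a true coefficient, and has the sign that the algorithm requires. This observation gives correct selection, exact recovery and uniqueness. A weighted version gives a better threshold for incoherent sub-dictionaries.

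## 1. Introduction

We consider a data vector $\mathbf y\in\mathbb R^M$ that has a combined representation

$$
\mathbf y=\mathbf X\boldsymbol\alpha+\mathbf D\boldsymbol\beta=\mathbf G\boldsymbol\delta,\qquad \boldsymbol\alpha\ge \mathbf 0. \tag{1}
$$

The dictionary $\mathbf G=[\mathbf X\ \ \mathbf D]$ has columns (atoms) of unit $\ell_2$ norm, of which $K_x$ belong to $\mathbf X$ and $K_d$ to $\mathbf D$. The vector $\boldsymbol\delta$ stacks the non-negative coefficients $\boldsymbol\alpha$ on the unconstrained coefficients $\boldsymbol\beta$. The case $K_d=0$ is the purely non-negative model. A solution of (1) that has fewer non-zero entries than every other solution is called the $ML_0$ solution.

Ramamurthy, Thiagarajan and Spanias [1] introduced COMB-OMP to compute this solution. Their main theorem [1, Theorem 3.9] is a deterministic sparsity threshold below which the algorithm succeeds. Our purpose is to give a short, self-contained proof of that theorem.

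### 1.1. Applications

Model (1) arises when the signs of some coefficients are known beforehand. Two examples discussed in [1] are images corrupted by saturation, where the corruption has a known sign, and sparse portfolios [2] in which certain assets may not be sold short.

### 1.2. Prior Work

For ordinary orthogonal matching pursuit (OMP), the threshold $0.5(1+1/\mu_m)$ is classical. Tropp [3] obtains it from his exact recovery condition. It can also be obtained by estimating correlations in terms of a largest coefficient [4, 5].

Sign constraints, imposed on OMP in [6], raise two further issues. An atom with a large negative correlation may be ineligible for selection. Also, the residual of a constrained fit need not be orthogonal to the selected atoms.

The proof in [1] passes through five lemmas. It bounds the exact recovery condition by a Neumann series, and controls signs through the Gram matrix of the projected atoms and Gershgorin's theorem. Its treatment of the later iterations uses the residual of an unconstrained fit, although the algorithm is stated with a constrained one.

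The closest later works are those of Nguyen, Soussen, Idier and Djermoune [7, 8] and of Shen and Mousavi [9]. The former add a sign preservation theorem to the classical OMP guarantee. Under the same threshold, every intermediate OMP coefficient has the correct sign, so OMP coincides with its sign-aware version. The latter treat a class of constraint sets that includes (1). They use convex optimization to derive recovery conditions in terms of restricted isometry-like and restricted orthogonality-like constants, which must then be estimated to obtain a coherence threshold.

### 1.3. Contributions

The whole proof consists of Lemma 3.1 and the short induction in Theorem 3.2. It uses no pseudoinverses, eigenvalue bounds, optimality conditions or sign preservation. It does not assume the OMP guarantee, which it includes as the case $K_x=0$.

The correlation estimate that we start from is the classical one [4, 5]. The elementary fact that a fit cannot be improved in one active coordinate is also used in [9, Lemma 3.1]. Deducing uniqueness from the success of an algorithm is a standard device as well. What we add is the exchange step that joins them: overwriting the worst coefficient by its true value. This settles both of the issues above at once.

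Section 2 shows that the separate uniqueness claim in [1, Theorem 2.1] is false as stated. Section 3 proves the main theorem and then improves its threshold for incoherent sub-dictionaries. Neither the counterexample nor the improvement is needed for the main proof.

### 1.4. Notation

We keep the notation of [1] where possible. The $j$th atom is $\mathbf g_j$, and $[x]^+=\max(x,0)$. The support of $\boldsymbol\delta$ is $\mathcal G$. The numbers of non-zero entries of $\boldsymbol\alpha$, $\boldsymbol\beta$ and $\boldsymbol\delta$ are $S_x$, $S_d$ and $S_g$.

The coherence of a dictionary is the largest absolute inner product between two of its atoms with distinct indices. We write $\mu_x$, $\mu_d$ and $\mu_m$ for the coherences of $\mathbf X$, $\mathbf D$ and $\mathbf G$. Thus

$$
\mu_m=\max_{j\ne k}|\mathbf g_j^T\mathbf g_k|
$$

is the largest of $\mu_x$, $\mu_d$ and the cross-coherence of $\mathbf X$ and $\mathbf D$, as in [1]. We read $1/0$ as $\infty$.

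## 2. Non-negative Sparse Representations

Uniqueness of the sparsest non-negative solution should be distinguished from uniqueness among all non-negative solutions. The stronger property is asserted in [1, Theorem 2.1] whenever $S_x<0.5(1+1/\mu_x)$ and the row span of $\mathbf X$ contains a strictly positive vector. However, take

$$
\mathbf X=\begin{bmatrix}1&0&1/\sqrt2\\0&1&1/\sqrt2\end{bmatrix},\qquad \boldsymbol\alpha=(0,0,1)^T .
$$

The sum of the rows is strictly positive, and $S_x=1<0.5(1+\sqrt2)$. Yet $(1/\sqrt2,1/\sqrt2,0)^T$ is a second non-negative representation of $\mathbf X\boldsymbol\alpha$.

Uniqueness of the sparsest solution does hold below this threshold. It is the case $K_d=0$ of Theorem 3.2.

## 3. Combined Sparse Representations

We first specify the algorithm, then analyze a single iteration, and finally deduce the main theorem.

### 3.1. The Greedy Algorithm

**Definition 1.** A *fit* on an index set $\mathcal A$ is a minimizer of $\|\mathbf y-\mathbf G\mathbf u\|_2$ over the vectors $\mathbf u$ that vanish outside $\mathcal A$ and satisfy $u_j\ge0$ on a prescribed subset of the indices $j\le K_x$.

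Fits exist because the vectors $\mathbf G\mathbf u$ in question form a finitely generated, hence closed, cone. The prescribed subset is arbitrary and may change between iterations. This covers all three least squares problems used in [1]:

- the stated update, which constrains the previously selected atoms of $\mathbf X$;
- the debiasing step, which constrains all atoms of $\mathbf X$;
- the implemented update, which constrains none.

**Definition 2.** Given a fit $\mathbf u$, let $\mathbf r=\mathbf y-\mathbf G\mathbf u$ be its residual and let $\pi(j)=\mathbf g_j^T\mathbf r$. The *score* of the index $j$ is

$$
p(j)=\begin{cases}[\pi(j)]^+,& j\le K_x,\\ |\pi(j)|,& j>K_x.\end{cases}
$$

**Table 1: The COMB-OMP algorithm of [1].**

| Step | Operation |
|---|---|
| Initialization | Set $t=0$, $\mathcal G_0=\emptyset$ and $\boldsymbol\delta_0=\mathbf 0$. |
| Test | If $\mathbf G\boldsymbol\delta_t=\mathbf y$ or $t=T$, go to Debiasing. |
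| Selection | Form $\mathcal G_{t+1}$ by adding to $\mathcal G_t$ an index outside it whose score for $\boldsymbol\delta_t$ is largest. |
| Update | Let $\boldsymbol\delta_{t+1}$ be a fit on $\mathcal G_{t+1}$. Increase $t$ by one and go to Test. |
| Debiasing | Return a fit on $\mathcal G_t$ with all sign constraints imposed. |

Since exact recovery is at issue, the error tolerance is zero and the iteration limit satisfies $T\ge S_g$. Ties may be broken in any way.

### 3.2. Condition for Recovering the $ML_0$ Solution

Let $\boldsymbol\delta$ be a solution of (1). The threshold $S_g<0.5(1+1/\mu_m)$ is equivalent to

$$
S_g\,\mu_m<\frac{1+\mu_m}{2}. \tag{2}
$$

**Lemma 3.1.** *Assume (2), and let $\mathbf u\ne\boldsymbol\delta$ be a fit on a set $\mathcal A\subseteq\mathcal G$. Then some $i\in\mathcal G\setminus\mathcal A$ has a positive score that exceeds the score of every $j\notin\mathcal G$.*

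**Proof.** The error $\mathbf e=\boldsymbol\delta-\mathbf u$ is non-zero and vanishes outside $\mathcal G$, and $\mathbf r=\sum_{k\in\mathcal G}e_k\mathbf g_k$. Choose $i\in\mathcal G$ with $|e_i|$ largest, and let $\sigma$ be the sign of $e_i$. The triangle inequality and (2) give

$$
\sigma\pi(i)\ \ge\ |e_i|-(S_g-1)\mu_m|e_i|\ >\ \frac{1+\mu_m}{2}\,|e_i|, \tag{3}
$$

$$
|\pi(j)|\ \le\ S_g\mu_m|e_i|\ <\ \frac{1+\mu_m}{2}\,|e_i|\qquad (j\notin\mathcal G). \tag{4}
$$

Suppose that $i\in\mathcal A$, and overwrite $u_i$ by $\delta_i$. The new vector still obeys the constraints of the fit, because $\delta_i\ge0$ if $i\le K_x$. By (3), its squared residual norm is

$$
\|\mathbf r-e_i\mathbf g_i\|_2^2=\|\mathbf r\|_2^2-2|e_i|\,\sigma\pi(i)+e_i^2<\|\mathbf r\|_2^2 .
$$

This contradicts the minimality of $\mathbf u$.

Hence $i\notin\mathcal A$, so $u_i=0$ and $e_i=\delta_i$. In particular, $\sigma=1$ if $i\le K_x$. For either kind of atom we therefore have $p(i)=\sigma\pi(i)>0$. For $j\notin\mathcal G$, (3) and (4) give $p(j)\le|\pi(j)|<p(i)$. ∎

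The main theorem of [1] follows by applying the lemma at each iteration.

**Theorem 3.2.** *Let $\boldsymbol\delta$ be a solution of (1) with $S_g<0.5(1+1/\mu_m)$. Then every run of COMB-OMP returns $\boldsymbol\delta$ after exactly $S_g$ iterations, and $\boldsymbol\delta$ is the $ML_0$ solution.*

**Proof.** Suppose that $\boldsymbol\delta_t$ is a fit on $\mathcal G_t\subseteq\mathcal G$, as it is for $t=0$. If $\boldsymbol\delta_t\ne\boldsymbol\delta$, Lemma 3.1 shows that the residual is non-zero, that $t<S_g$, and that the next index is chosen from $\mathcal G\setminus\mathcal G_t$. So the algorithm adds indices of $\mathcal G$ until $\boldsymbol\delta_t=\boldsymbol\delta$, and then leaves the loop. Since $\boldsymbol\delta_t$ vanishes outside $\mathcal G_t$, at that point $\mathcal G_t=\mathcal G$ and $t=S_g$. By the lemma with $\mathcal A=\mathcal G$, the only fit on $\mathcal G$ is $\boldsymbol\delta$, so debiasing returns it.

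Any solution $\boldsymbol\delta'$ of (1) with at most $S_g$ non-zero entries also satisfies the hypothesis. The same run therefore returns $\boldsymbol\delta'$, and hence $\boldsymbol\delta'=\boldsymbol\delta$. ∎

### 3.3. Condition for Recovery with Incoherent Sub-dictionaries

Kuppinger, Durisi and Bölcskei [10, Theorem 3] improved the recovery condition for OMP and basis pursuit by taking the coherences of the sub-dictionaries into account. It is argued in [1] that the sign constraints prevent such an improvement for COMB-OMP. In fact, the condition of [10] carries over if the error is measured with weights.

**Theorem 3.3.** *Let $\boldsymbol\delta$ be a solution of (1). Put $\nu=\max(\mu_x,\mu_d)$, $S_1=\min(S_x,S_d)$ and $S_2=\max(S_x,S_d)$. If*

$$
(1+\nu)\big(2S_1\nu+S_2(\mu_m+\nu)\big)+2S_1S_2(\mu_m^2-\nu^2)<(1+\nu)^2, \tag{5}
$$

*then every run of COMB-OMP returns $\boldsymbol\delta$ after exactly $S_g$ iterations.*

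**Proof.** See Appendix A.

For example, let $\mathbf X$ and $\mathbf D$ each have orthonormal columns, so that $\nu=0$. By the inequality of arithmetic and geometric means, the left side of (5) satisfies

$$
S_2\mu_m(1+2S_1\mu_m)\le\frac{(1+2S_g\mu_m)^2}{8}.
$$

Recovery is thus guaranteed when $S_g<(\sqrt2-0.5)/\mu_m$. This bound involves only $S_g$, so $\boldsymbol\delta$ is the $ML_0$ solution by the same argument as before. For $\mu_m=0.01$ it allows 91 non-zero coefficients, whereas (2) allows 50.

## 4. Conclusions

We proved the recovery theorem for COMB-OMP by examining the largest entry of the coefficient error. Minimality of the fit forces this entry to lie at an unselected atom, where it equals the true coefficient and so has an admissible sign. No information about the signs of the intermediate coefficients is needed. The argument treats constrained and unconstrained updates alike, and its weighted form extends the condition of [10] to COMB-OMP.

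## Appendix A. Proof of Theorem 3.3

The proof of Lemma 3.1 uses (3) and (4) only to obtain an index $i$ with $e_i\ne0$ such that

$$
\sigma\pi(i)>|e_i|/2\qquad\text{and}\qquad \sigma\pi(i)>|\pi(j)|\quad(j\notin\mathcal G), \tag{A.1}
$$

where $\sigma$ is the sign of $e_i$. We find such an index under (5). Define

$$
c=1+\nu,\qquad a=c+S_d(\mu_m-\nu),\qquad b=c+S_x(\mu_m-\nu),
$$

$$
\Delta=c^2-c\nu S_g-S_xS_d(\mu_m^2-\nu^2).
$$

Since $\mu_m\ge\nu$, both $a$ and $b$ are positive. Expanding the products shows that (5) is equivalent to $c\max(a,b)<2\Delta$, and that

$$
S_x\nu a+S_d\mu_m b=ca-\Delta,\qquad S_x\mu_m a+S_d\nu b=cb-\Delta. \tag{A.2}
$$

Set $w_k=a$ for $k\le K_x$ and $w_k=b$ otherwise. Choose $i$ to maximize $|e_i|/w_i$, and call the maximum $m>0$. Distinct atoms have absolute inner product at most $\nu$ within a sub-dictionary and at most $\mu_m$ across the two. Hence (A.2) gives, for $j\notin\mathcal G$,

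$$
|\pi(j)|\le m(cw_j-\Delta)<m\Delta .
$$

For the index $i$, the same sum with the term $k=i$ removed gives

$$
\sigma\pi(i)\ge mw_i-m(cw_i-\Delta-\nu w_i)=m\Delta>\frac{c\,mw_i}{2}\ge\frac{|e_i|}{2}.
$$

This proves (A.1), so the conclusion of Lemma 3.1 holds under (5). The first paragraph of the proof of Theorem 3.2 now applies unchanged. ∎
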